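\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf 1}
\newcommand{\f}{\mathbf f}
\newcommand{\e}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\bw}{\overline w}

\title{Sharp error exponents for aggregation using input-output trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the probability of a large error for the rule of Fischer and Mougeot, which combines $p$ estimators on $\R^d$ through a kernel, with a bandwidth $\alpha$ for the inputs and a bandwidth $\beta$ for the predictions. These authors proved that, if $\alpha\to0$ and $n\alpha^d\beta^p\to\infty$, the error exceeds $\e$ with probability at most $2\exp(-n\e^2/(32R^2))$ for large $n$, where $R$ is a covering constant of the kernel.

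We replace this bound by $\exp(-n\e^2/(8\kappa))$, with $\kappa\le R$, under bandwidth conditions which are necessary and sufficient. For small $\e$, the new exponent is optimal up to an absolute factor for every continuous kernel and every window kernel. For windows in high dimension, we obtain the exact leading constant for every $\e$. In classification, $\beta$ is arbitrary and the exponent does not depend on $p$.

When the inputs have a density and the initial estimators are piecewise analytic, the error satisfies asymptotically the Hoeffding bound of a single sample mean. Under a support condition on the outputs, we compute its exact large deviation exponent, which does not involve the kernel, the dimension or the initial estimators.
\end{abstract}

\bigskip
\emph{Keywords: Classification, regression estimation, aggregation, consistency, large deviations.}

\emph{AMS classification: 62G08, 62G20, 62H30, 60F10}

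\section{Introduction}

When several estimators are available for the same task, their predictions can be used to decide which observations resemble a query point. This consensus principle is due to \citet{Moj} in classification, and was brought to regression by \citet{Cobra}. \citet{Has} obtained rates for the expected quadratic risk of its kernel version.

To limit the influence of a poor initial estimator, \citet{FM} let the kernel see both the inputs, at scale $\alpha$, and the predictions, at scale $\beta$. Let $J_n$ be the $L^1$ error of their rule in bounded regression, or its excess risk in classification. Their main theorems state that, if $\alpha\to0$ and $n\alpha^d\beta^p\to\infty$, then for every distribution, every $\e>0$ and $n$ large enough,
\begin{equation}\label{eq:old}
\P(J_n>\e)\le 2\exp\left(-\frac{n\e^2}{32R^2}\right).
\end{equation}
This extends the inequality of \citet{DK} for the ordinary kernel rule, which is the case $p=0$ (see also \citealp[Chapter 10]{DGL}). The constant $R$ comes from a covering lemma, and for the usual kernels it is exponentially large in $d+p$.

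To our knowledge, the best possible exponent in \eqref{eq:old} has not been determined, even for $p=0$. Exact exponents for an $L^1$ error are known in density estimation (\citealp{Lou}; for partitions, \citealp{BDGV}). In kernel regression, \citet{MPT} proved pointwise large deviation principles, and \citet{LOM} a principle in $L^1$ with the weak topology. These results give no upper bound for the event $\{J_n>\e\}$, since the complement of a ball of $L^1$ is weakly dense.

Our purpose is to find this exponent. We show that its distribution-free value is of order $\e^2/\kappa$, where $\kappa\le R$ is the largest mass that a unit mass can outvote. For window kernels, $\kappa$ is a kissing number, and we identify the leading constant as $\kappa\to\infty$. The unfavourable distributions are of Cantor type: for inputs with a density and the usual initial estimators, the dimension disappears altogether. We also characterize the admissible pairs of bandwidths. For $p=0$, an equivalence theorem of this kind goes back to \citet{DK}.

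The proof of \eqref{eq:old} uses McDiarmid's inequality, which charges every observation with the largest possible influence. We use instead relative entropy, to measure how much the distribution must be altered to produce a given error.

Section \ref{sec:def} recalls the rule and introduces the constants. The results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Section \ref{sec:persp} mentions what remains open, and the proofs are gathered in Section \ref{sec:proofs}.

\section{Notation and definition of the estimator}\label{sec:def}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with law $P$. Here $X\in\R^d$, and $Y\in[0,1]$ (regression) or $Y\in\{0,1\}$ (classification). We write $\mu$ for the law of $X$, $P_x$ for the law of $Y$ given $X=x$, and $\eta(x)$ for the mean of $P_x$. The Bayes classifier is $\psi^\star=\I_{\{\eta>1/2\}}$. The total mass of a measure $\sigma$ is $|\sigma|$, the relative entropy is $\KL$, and $\kl(q',q)$ is its value for two Bernoulli laws. The closed Euclidean balls are denoted by $B(z,r)$.

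The following assumption is in force throughout.

\begin{Ass}
The kernel $K:\R^{d+p}\to\R_+$ is a regular Borel function: for some $c,\rho>0$, we have $K\ge c\I_{B(0,\rho)}$ and $\int\sup_{B(z,\rho)}K\,dz<\infty$.
\end{Ass}

A \emph{window} is the indicator function of the closed unit ball of a norm. We denote by $K_0=K(\cdot,0)$ the restriction of $K$ to $\R^d$.

As in \citet{FM}, the initial estimators $\f=(f_1,\dots,f_p)$ are fixed Borel functions, which do not depend on the sample. They are real valued in regression and $\{0,1\}$-valued in classification. We allow $p=0$. The bandwidths $\alpha=\alpha_n>0$ and $\beta=\beta_n>0$ are deterministic.

\begin{defi}[\citealp{FM}]
Let $z_n(x)=(x/\alpha,\f(x)/\beta)$ and $w_n(x,u)=K(z_n(u)-z_n(x))$. With $0/0=0$, the combined estimator and the combined classifier are
$$\T_n(x)=\frac{\sum_{i=1}^nY_i\,w_n(x,X_i)}{\sum_{i=1}^nw_n(x,X_i)},\qquad \C_n(x)=\I_{\{\T_n(x)>1/2\}}.$$
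\end{defi}

The error is $J_n=\int t_n\,d\mu$, where
$$t_n=|\T_n-\eta|\quad\text{(regression)},\qquad t_n=|2\eta-1|\I_{\{\C_n\ne\psi^\star\}}\quad\text{(classification)}.$$
In classification, $J_n$ is the excess risk $L_n-L^\star$ \citep[Theorem 2.2]{DGL}. For $\e\in(0,1)$, the error exponent and its distribution-free version are
$$\gamma(\e)=\liminf_{n\to\infty}-\frac1n\log\P(J_n>\e),\qquad \Gamma(\e)=\inf_{P,\f}\gamma(\e).$$

For a finite measure $\sigma$, set $K\sigma(z)=\int K(z'-z)\sigma(dz')$, which is positive $\sigma$-almost everywhere. Similarly, $w_n\sigma(x)=\int w_n(x,u)\sigma(du)$.

\begin{defi}
With $\sigma$ ranging over finite measures and $\pi$ over probability measures, let
$$R(K)=\sup_{\sigma,\pi}\int\frac{K\pi}{K\sigma}\,d\sigma,\qquad
\kappa(K)=\sup_{\sigma,\pi}\big\{|\sigma|:\ K\sigma\le K\pi\ \ \sigma\text{-a.e.}\big\}.$$
From now on, $R,\kappa$ stand for $R(K),\kappa(K)$ in regression, and for $R(K_0),\kappa(K_0)$ in classification.
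\end{defi}

It is immediate that $1\le\kappa\le R\le R(K)$. The constant in \eqref{eq:old} is the upper bound on $R(K)$ supplied by the covering lemma.

Finally, for $\lambda>0$, let
$$\Psi(\lambda)=\max_{0\le q\le1}\big\{\log(1-q+qe^\lambda)-\lambda q\big\}=\log\frac{e^\lambda-1}{\lambda}+\frac{\lambda}{e^\lambda-1}-1.$$

\begin{defi}
For $t\in(0,1)$, let $\lambda_\star(t)$ be the positive solution of $\Psi(\lambda)=\lambda t$ in regression, and $\lambda_\star(t)=\log\frac{1+t}{1-t}$ in classification. Put $\lambda_\star(0)=0$, $\lambda_\star(1)=\infty$ and
$$I(t)=t\lambda_\star(t).$$
\end{defi}

We have $I(t)\ge8t^2$ in regression and $I(t)\ge2t^2$ in classification, and both sides are equivalent as $t\to0$ (see the Annex).

\section{Main results}\label{sec:main}

\begin{theo}[Regression case]\label{theo:reg}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $\alpha\to0$, $n\alpha^d\to\infty$ and $\liminf n\alpha^d\beta^p>0$.
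\item[(b)] For all $P$ and $\f$, $J_n\to0$ in probability.
\item[(c)] For all $P$, $\f$ and $\e\in(0,1)$, there is $n_0$ such that
\begin{equation}\label{eq:new}
\P(J_n>\e)\le\exp\left(-\frac{n\e^2}{8\kappa}\right),\qquad n\ge n_0.
\end{equation}
\end{itemize}
When they hold, we also have, with $C_\e=5I'(\e)/\e$,
\begin{equation}\label{eq:sharp}
\Gamma(\e)\ge\frac{I(\e)}{R+C_\e\sqrt R},\qquad \e\in(0,1).
\end{equation}
\end{theo}

\begin{theo}[Classification case]\label{theo:class}
In classification, whatever the sequence $\beta$, each of (b) and (c) is equivalent to
\begin{itemize}
\item[(a$'$)] $\alpha\to0$ and $n\alpha^d\to\infty$,
\end{itemize}
and \eqref{eq:sharp} then holds. Here $\kappa$ and $R$ only depend on the kernel $K_0$ on $\R^d$.
\end{theo}

We refer to (a) in regression, and to (a$'$) in classification, as \emph{the bandwidth condition}.

\begin{rem}
For bounded $\beta$, which is implicit in the proof of \citet{FM}, their hypothesis implies the bandwidth condition. If $\beta$ is unbounded, $n\alpha^d\to\infty$ has to be added to it. Note that the critical regime $n\alpha^d\beta^p=1$, $\beta\to0$, $p\ge1$, is admissible.
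\end{rem}

The next result shows that these exponents cannot be substantially improved.

\begin{theo}[Optimality]\label{theo:opt}
Let $K$ be continuous or a window, and let the bandwidth condition hold. In regression with $p\ge1$, assume that $\liminf\beta=0$.
\begin{enumerate}
\item For $\e\le1/10$, $\displaystyle\ \frac{\e^2}{8\kappa}\le\Gamma(\e)\le\frac{55\e^2}{\kappa}$.
\item Let $\e,\delta\in(0,1)$. As soon as $\kappa$ exceeds a number depending only on $\e$ and $\delta$,
$$(1-\delta)\frac{I(\e)}R\le\Gamma(\e)\le(1+\delta)\frac{I(\e)}\kappa.$$
For windows, $R=\kappa$, so that $\Gamma(\e)\sim I(\e)/\kappa$ as $\kappa\to\infty$.
\end{enumerate}
\end{theo}

We turn to inputs with a density. For $g\in[0,1]$, let $m(x,g)=\inf_{\lambda\in\R}\int e^{\lambda(y-g)}P_x(dy)$. With $\sup\emptyset=0$, and with Borel $g$ and $A$, define
\begin{align*}
S(\e)&=\sup\left\{\int m(x,g(x))\mu(dx):\ g:\R^d\to[0,1],\ \int|g-\eta|\,d\mu>\e\right\}&&\text{(regression)},\\
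S(\e)&=\sup\left\{\mu(A^c)+\int_A2\sqrt{\eta(1-\eta)}\,d\mu:\ \int_A|2\eta-1|\,d\mu>\e\right\}&&\text{(classification)}.
\end{align*}

\begin{theo}[Inputs with a density]\label{theo:dens}
Let $K$ be continuous or a window, let the bandwidth condition hold, and let $\mu$ have a density. In regression, assume that $\mu$-almost every point has a neighbourhood on which $\f$ is $C^1$ with a differential of constant rank.
\begin{enumerate}
\item In regression, $\gamma(\e)\ge2\e^2$ for $\e\le1/4$. In classification, $\gamma(\e)\ge-\frac12\log(1-\e^2)$ for $\e\in(0,1)$.
\item If the support of $P_x$ contains $0$ and $1$ for $\mu$-almost every $x$, then, for every $\e\in(0,1)$,
$$\lim_{n\to\infty}\P(J_n>\e)^{1/n}=S(\e).$$
\end{enumerate}
\end{theo}

Let us describe the ingredients of the proofs. The first one collects properties of the weights. Its proof follows the covering argument of \citet{DK}, supplemented by a weak type inequality, Lusin's theorem and the Caro--Wei bound from graph theory.

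\begin{lem}[Covering lemma]\label{lem:cov}
The kernel $K_0$ is regular, $R(K)<\infty$, and the following statements hold.
\begin{enumerate}
\item For finite measures $\sigma,\pi$ on $\R^d$,
$$\int\frac{w_n\pi}{w_n\sigma}\,d\sigma\le R(K)|\pi|,\qquad \int\sqrt{\frac{w_n\pi}{w_n\mu}}\,d\mu\le2\sqrt{\kappa(K)|\pi|}.$$
\item There are numbers $R_L$, tending to $0$ as $L\to\infty$, such that for all $n$ and $u$,
$$\int\frac{w_n(x,u)}{w_n\mu(x)}\I_{\{\|z_n(u)-z_n(x)\|\ge L\}}\mu(dx)\le R_L.$$
\item If $\alpha\to0$ and $F$ is bounded and Borel, then $\displaystyle\iint\frac{w_n(x,u)}{w_n\mu(x)}|F(u)-F(x)|\mu(du)\mu(dx)\to0$.
\item Under the bandwidth condition, $n\,w_n\mu\to\infty$ in $\mu$-probability.
\item For a window, $R(K)=\kappa(K)$ is the largest number of points of the unit ball whose mutual distances, in the corresponding norm, are greater than $1$.
\end{enumerate}
\end{lem}

Regression and classification are handled together through the function
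$$V_n(x,y)=\mathrm{sign}(\T_n(x)-\eta(x))\,(y-\T_n(x)),\quad\text{respectively}\quad V_n(x,y)=(\C_n(x)-\psi^\star(x))(2y-1).$$
It is affine in $y$, with coefficients bounded by $2$, and $|V_n|\le1$. Moreover,
\begin{equation}\label{eq:vote}
\sum_{i=1}^nw_n(x,X_i)V_n(x,Y_i)\ge0,\qquad \int V_n(x,y)P_x(dy)=-t_n(x).
\end{equation}
Let $M_n(x,\lambda)=\int e^{\lambda V_n(x,y)}P_x(dy)$. The next elementary lemma is checked in the Annex.

\begin{lem}\label{lem:elem}
The function $\lambda_\star$ is increasing, convex and $C^1$ on $[0,1)$. With $t=t_n(x)$, we have $M_n(x,\lambda)\le1$ for all real $\lambda\in[0,\lambda_\star(t)]$, and
$$\min_{0\le\lambda\le4}M_n(x,\lambda)\le1-t^2/2-t^4/8.$$
In regression, $M_n(x,4t)\le e^{-2t^2}$.
\end{lem}

Set $\bw_n=w_n$ in regression, and $\bw_n(x,u)=K_0((u-x)/\alpha)$ in classification. The latter are the weights of $K_0$ with $p=0$, so that Lemma \ref{lem:cov} applies to $\bw_n$ with the constants $R$ and $\kappa$. For a function $F$ of $(x,u)$, or of $u$ alone, let
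$$A_nF(x)=\frac1{\bw_n\mu(x)}\int\bw_n(x,u)F(x,u)\mu(du).$$
Let $h(a)=a\log a-a+1$, and write $o_\mu(1)$ for nonnegative functions of $x$ tending to $0$ in $\mu$-probability. The key step is to replace the empirical measure in \eqref{eq:vote} by a law whose relative entropy is at most the error exponent.

\begin{pro}\label{prop:ent}
Assume the bandwidth condition, and that $\gamma=\gamma(\e)$ is finite. Along a subsequence, there are deterministic samples of size $n$ with $J_n>\e$, and probability densities $G_n$ with respect to $P$, such that
$$\limsup\int h(G_n)\,dP\le\gamma\qquad\text{and}\qquad A_nv_n\ge-o_\mu(1),$$
where $v_n(x,u)=\int V_n(x,y)G_n(u,y)P_u(dy)$ and $V_n$ is computed from these samples.
\end{pro}

The proof combines two known devices: conditioning the sample on the rare event, as in \citet{Csi}, and revealing a few of its coordinates, as in \citet{RT} and in the entropy proof of de Finetti's theorem by \citet{GK}.

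The last lemma explains why the dimension is absent from Theorem \ref{theo:dens}: almost all observations then have the same influence. The function $\varphi_n$ is the kernel analogue of the neighbour-selection density of \citet{GPWW}.

\begin{lem}\label{lem:phi}
Under the assumptions of Theorem \ref{theo:dens}, $\displaystyle\varphi_n(u)=\int\frac{\bw_n(x,u)}{\bw_n\mu(x)}\mu(dx)$ tends to $1$ in $L^1(\mu)$.
\end{lem}

\section{Examples}\label{sec:ex}

\paragraph{The cubic window}
Let $K=\I_{[-1,1]^{d+p}}$. The vertices of the cube are at mutual distance $2$ for the supremum norm, and each orthant of the cube has diameter $1$. Hence $R(K)=\kappa(K)=2^{d+p}$. The exponent in \eqref{eq:old} is at most $\e^24^{-(d+p)}/32$, whereas under the assumptions of Theorem \ref{theo:opt},
$$\Gamma(\e)\sim\frac{I(\e)}{2^{d+p}}\ge\frac{8\e^2}{2^{d+p}}\quad\text{(regression, $d+p\to\infty$)},\qquad
\Gamma(\e)\sim\frac{\e}{2^d}\log\frac{1+\e}{1-\e}\quad\text{(classification, $d\to\infty$)}.$$

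\paragraph{Radial kernels}
For the Euclidean window, $\kappa(K)$ is the largest number of unit vectors with mutual angles greater than $\pi/3$, that is, the strict kissing number. A random choice gives a number $N$, exponential in the dimension, of unit vectors with mutual inner products at most $1/4$. For the Gaussian kernel $e^{-\|z\|^2}$, multiply them by $r$, where $e^{3r^2/2}=N$. Their counting measure $\sigma$ satisfies $K\sigma\le2=2e^{r^2}K\delta_0$ on its support, whence $\kappa(K)\ge N^{1/3}/2$. For both kernels, an exponential loss in the dimension is thus unavoidable in a distribution-free bound.

\paragraph{Usual initial estimators}
The rank condition of Theorem \ref{theo:dens} holds if $\f$ is real analytic on an open set of full Lebesgue measure. This covers linear models, trees, forests, nearest neighbours and Gaussian support vector machines. The constants in the first part of the theorem are optimal by the second part. Indeed, for binary outputs, $\eta\equiv1/2$ gives $\gamma(\e)\le\kl(\frac12+\e,\frac12)=2\e^2+O(\e^4)$ in regression, and $\eta\equiv(1+t)/2$ with $\e<t<1$ gives $\gamma(\e)\le-\frac12\log(1-t^2)$ in classification.

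\section{Perspectives}\label{sec:persp}

For a fixed kernel, Theorem \ref{theo:opt} gives $\Gamma(\e)$ only up to an absolute factor. Its exact value remains open, as does the leading constant for the Gaussian kernel in high dimension. Besides, $n_0$ depends on $P$ and $\f$, as it does in \eqref{eq:old}. Making it explicit under smoothness assumptions would be a first step towards initial estimators that change with $n$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the covering lemma \ref{lem:cov}}

Partition $\R^{d+p}$ into a grid of cubes $\Pi_j$ of diameter $\rho$. Since $\Pi_j\subset B(z,\rho)$ for $z\in\Pi_j$, and each such ball meets a bounded number of cubes, the integrability condition on $K$ is equivalent to
\begin{equation}\label{eq:sum}
\Sigma_K=\sum_j\sup_{\Pi_j}K<\infty.
\end{equation}
Thus $K$ is bounded and vanishes at infinity, and $K_0$ is regular. For fixed $z'$, we have $K\sigma\ge c\,\sigma(z'-\Pi_j)$ on $z'-\Pi_j$. Therefore
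$$\int\frac{K(z'-z)}{K\sigma(z)}\I_{\{\|z'-z\|\ge L\}}\sigma(dz)\le\frac1c\sum_j\sup_{v\in\Pi_j}K(v)\I_{\{\|v\|\ge L\}}=:R_L.$$
This gives $R(K)\le R_0<\infty$ and, by taking image measures under $z_n$, statement 2.

\emph{Statement 1.} The first inequality is the definition of $R(K)$ for the image measures. For $s>0$, let $\sigma$ be the restriction of $\mu$ to $\{w_n\pi\ge s^2w_n\mu\}$. Then $s^2w_n\sigma\le w_n\pi$ $\sigma$-a.e., so $s^2|\sigma|\le\kappa(K)|\pi|$. The second integral is thus at most $\int_0^\infty\min(1,\kappa(K)|\pi|s^{-2})ds=2\sqrt{\kappa(K)|\pi|}$.

\emph{Statement 3.} The double integral is subadditive in $F$ and at most $(1+R(K))\int|F|d\mu$. So we may assume that $F$ is bounded and uniformly continuous, with modulus $\omega$. The integral is then at most $\omega(\delta)+2\|F\|_\infty R_{\delta/\alpha}$ for every $\delta>0$.

\emph{Statement 4.} Let $\delta>0$. By Lusin's theorem, the restriction of $\f$ to some compact set $C$ with $\mu(C)\ge1-\delta$ is continuous. Hence $\omega_n=\sup\{\|\f(u)-\f(x)\|:u,x\in C,\|u-x\|\le\alpha\}$ tends to $0$, and in classification it equals $0$ for large $n$. We can split $C$ into
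$$N_n=O\big(\alpha^{-d}(1+\omega_n/\beta)^p\big)=O\big(\alpha^{-d}+\omega_n^p\alpha^{-d}\beta^{-p}\big)=o(n)$$
Borel cells whose images under $z_n$ have diameter at most $\rho$. On each cell, $w_n\mu$ is at least $c$ times the mass of the cell. So $\mu\{n\,w_n\mu\le a\}\le\delta+aN_n/(cn)$ for every $a>0$.

\emph{Statement 5.} Let $N$ be this largest number. The counting measure of an optimal configuration and $\pi=\delta_0$ show that $\kappa(K)\ge N$. To prove $R(K)\le N$, we adapt the random order proof of the Caro--Wei bound \citep{AS}. We may take $\pi=\delta_0$. Restricting $\sigma$ to the unit ball does not decrease the integral, so we may assume that $\sigma$ is a probability on this ball. Let $Z_1,Z_2,\dots$ be independent with law $\sigma$. At most $N$ of them lie at distance greater than $1$ from all their predecessors. Taking expectations,
$$N\ge\sum_{i\ge1}\int(1-K\sigma)^{i-1}d\sigma=\int\frac{d\sigma}{K\sigma}.$$

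\subsection{Proof of Proposition \ref{prop:ent}}

Take a subsequence along which $-n^{-1}\log\P(J_n>\e)\to\gamma$. By Lemma \ref{lem:cov}(4), there is $a_n\to\infty$ such that $\Omega_n=\{n\,w_n\mu\ge a_n^2\}$ satisfies $\mu(\Omega_n)\to1$. Let $k=\lceil n/a_n\rceil=o(n)$, so that $k\,w_n\mu\ge a_n$ on $\Omega_n$. On signed measures, consider the seminorm
$$\mathcal N(\nu)=\sum_{j=0}^1\int_{\Omega_n}\frac{\left|\int w_n(x,u)y^j\,\nu(du,dy)\right|}{w_n\mu(x)}\mu(dx).$$
Let $\widetilde\P$ be the law of the sample $W_i=(X_i,Y_i)$, $i\le n$, conditioned on $\{J_n>\e\}$. It is exchangeable. Under $\widetilde\P$, let $Q_i$ be the conditional law of $W_i$ given $W_1,\dots,W_{i-1}$, and set $Q=Q_{k+1}$. By exchangeability, $\widetilde\E[Q_i\mid W_1,\dots,W_k]=Q$ for all $i>k$. The chain rule and the convexity of relative entropy give
\begin{equation}\label{eq:chain}
-\log\P(J_n>\e)=\KL(\widetilde\P\|P^{\otimes n})=\sum_{i=1}^n\widetilde\E\,\KL(Q_i\|P)\ge(n-k)\,\widetilde\E\,\KL(Q\|P).
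\end{equation}

Let $\widehat P$, $\widehat P'$ and $\widehat P''$ be the empirical measures of all the observations, of the first $k$ and of the last $n-k$. Let $\widehat\mu$ be the first marginal of $\widehat P$. Given $\widehat P$, the first $k$ observations are drawn without replacement. Hence $\int w_n(x,u)y^jd(\widehat P'-\widehat P)$ is conditionally centered, with variance at most $\|K\|_\infty w_n\widehat\mu(x)/k$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:cov}(1),
$$\widetilde\E\,\mathcal N(\widehat P'-\widehat P)\le2\sqrt{\frac{\|K\|_\infty}{a_n}}\ \widetilde\E\int\sqrt{\frac{w_n\widehat\mu}{w_n\mu}}\,d\mu\le2\sqrt{\frac{\|K\|_\infty R(K)}{a_n}}.$$
Moreover,
$$Q-\widehat P'=\widetilde\E[\widehat P''-\widehat P'\mid W_1,\dots,W_k]=\frac n{n-k}\,\widetilde\E[\widehat P-\widehat P'\mid W_1,\dots,W_k].$$
Jensen's inequality and the triangle inequality yield $\widetilde\E\,\mathcal N(Q-\widehat P)=O(a_n^{-1/2})$. With \eqref{eq:chain}, the nonnegative variable
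$$\KL(Q\|P)+a_n^{1/4}\mathcal N(Q-\widehat P)$$
has expectation at most $\gamma+o(1)$. Fix a sample in $\{J_n>\e\}$ at which it does not exceed its expectation, and let $G_n=dQ/dP$. Then $\int h(G_n)dP=\KL(Q\|P)\le\gamma+o(1)$ and $\mathcal N(Q-\widehat P)\to0$. As $V_n$ is affine in $y$ with bounded coefficients, \eqref{eq:vote} gives
\begin{equation}\label{eq:almost}
\frac1{w_n\mu(x)}\int w_n(x,u)V_n(x,y)G_n(u,y)P(du,dy)\ge-o_\mu(1).
\end{equation}
This is the claim in regression.

In classification, we must still replace $w_n$ by $\bw_n$. The entropy bound makes the $G_n$ uniformly integrable. Let $w$ be either of the two weights. We use $\I_{\{\f(u)\ne\f(x)\}}\le\sum_j|f_j(u)-f_j(x)|$ and $G_n\le a+(G_n-a)_+$. Applying Lemma \ref{lem:cov}(3) to the bounded part and Lemma \ref{lem:cov}(1) to the remainder, and letting $a\to\infty$, we obtain
$$\frac1{w\mu(x)}\int w(x,u)\I_{\{\f(u)\ne\f(x)\}}(1+G_n(u,y))P(du,dy)=o_\mu(1).$$
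The two weights coincide when $\f(u)=\f(x)$. Hence $w_n\mu/\bw_n\mu\to1$ in $\mu$-probability, and \eqref{eq:almost} holds for $\bw_n$.

\subsection{Proof of Lemma \ref{lem:phi}}

Classification is the case $p=0$ with the kernel $K_0$, so we only treat regression. Since $\int\varphi_nd\mu=1$, it is enough to show that $(1-\varphi_n)_+\to0$ in $\mu$-measure on a neighbourhood of each point at which the rank condition holds. For this, we show that every subsequence has a further subsequence with $\liminf\varphi_n\ge1$ $\mu$-a.e.\ on that neighbourhood. Let $\tau=\min(\alpha,\beta)$. We may assume that $\tau/\alpha$ and $\tau/\beta$ converge.

By the constant rank theorem, the neighbourhood can be written $\Phi(U)$, where $U\subset\R^r\times\R^{d-r}$ is a bounded open box, $\Phi$ is a $C^1$ diffeomorphism, and $\f(\Phi(\xi))$ is a $C^1$ immersion of the first $r$ coordinates of $\xi$ only. Shrinking $U$, we may assume that $\Phi$ and this immersion are bi-Lipschitz. Let $E_n$ be the diagonal matrix with $r$ entries $\tau$ followed by $d-r$ entries $\alpha$. For $\xi$ and $\xi+E_nv$ in $U$, put
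$$\zeta_n(\xi,v)=z_n(\Phi(\xi+E_nv))-z_n(\Phi(\xi)).$$
Since $\max(\tau/\alpha,\tau/\beta)=1$, there is $c_1>0$ with $\|\zeta_n(\xi,v)\|\ge c_1\|v\|$. By differentiability, $\zeta_n(\xi,v)\to\mathcal L_\xi v$ for a linear map $\mathcal L_\xi$, which is therefore injective. As $K$ is continuous or a window, $K(\pm\zeta_n(\xi,v))\to K(\pm\mathcal L_\xi v)$ for almost every $v$. The integral $\Theta(\xi)=\int K(\mathcal L_\xi v)dv$ is positive, and it is finite by \eqref{eq:sum}.

Let $q$ be the density of $\mu$ in the chart $\Phi$, extended by $0$ outside $U$. Define
$$D_n(\xi)=\frac{w_n\mu(\Phi(\xi))}{\det E_n}\ \ge\ D_{n,L}(\xi)=\int_{\|v\|\le L/c_1}K(\zeta_n(\xi,v))q(\xi+E_nv)\,dv.$$
Translations are continuous in $L^1$, so $D_{n,L}(\xi)\to q(\xi)\int_{\|v\|\le L/c_1}K(\mathcal L_\xi v)dv$ in $L^1(U)$. For fixed $\xi$ and large $n$, every $u$ with $\|z_n(u)-z_n(\Phi(\xi))\|<L$ is of the form $\Phi(\xi+E_nv)$ with $\|v\|\le L/c_1$. Thus Lemma \ref{lem:cov}(2) gives
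$$\limsup_n\int(1-D_{n,L}/D_n)\,q\,d\xi\le R_L.$$
Letting $L\to\infty$, we see that $H_n=q/D_n$, set to $0$ where $q=0$, converges in Lebesgue measure to $H=\I_{\{q>0\}}/\Theta$. Translations are also continuous for convergence in measure. So $H_n(\xi+E_nv)\to H(\xi)$ locally in measure in $(\xi,v)$, and almost everywhere along a subsequence. Finally,
$$\varphi_n(\Phi(\xi))\ge\int K(-\zeta_n(\xi,v))H_n(\xi+E_nv)\,dv,$$
and Fatou's lemma gives $\liminf\varphi_n(\Phi(\xi))\ge H(\xi)\Theta(\xi)=1$ for almost every $\xi$ with $q(\xi)>0$.

\subsection{Proof of Theorems \ref{theo:reg} and \ref{theo:class}: the exponential bounds}\label{sec:upper}

Assume the bandwidth condition, and fix $P$, $\f$ and $\e$. We may suppose that $\gamma=\gamma(\e)<\infty$, and work with the samples and densities of Proposition \ref{prop:ent}. We repeatedly use the following remark: if $F_n$ is uniformly bounded above, $H_n\ge0$ and $F_n\le H_n+o_\mu(1)$, then $\int F_nd\mu\le\int H_nd\mu+o(1)$.

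Let $\Delta(x,u)=\int_0^1|P_u([0,s])-P_x([0,s])|ds$. By Lemma \ref{lem:cov}(3) and dominated convergence, $A_n\Delta=o_\mu(1)$. The integrals of a $1$-Lipschitz function under $P_u$ and $P_x$ differ by at most $\Delta(x,u)$. For $\theta>0$, let
$$e_n^\theta(u)=\int\theta\,h(G_n(u,y)/\theta)P_u(dy),\qquad e_n=e_n^1,$$
so that $\int e_nd\mu\le\gamma+o(1)$. We apply Young's inequality $ab\le\theta h(a/\theta)+\theta(e^b-1)$ with $a=G_n(u,y)$ and $b=\lambda V_n(x,y)$, and integrate against $P_u$. For $0\le\lambda\le\Lambda$, this gives
\begin{equation}\label{eq:young}
\theta\,(1-M_n(x,\lambda))\le e_n^\theta(u)-\lambda v_n(x,u)+C\Delta(x,u),
\end{equation}
where $C$ depends only on $\theta$ and $\Lambda$.

\paragraph{Proof of \eqref{eq:new}}
Take $\theta=1$, $\Lambda=4$, and apply $A_n$ to \eqref{eq:young}. By Proposition \ref{prop:ent} and Lemma \ref{lem:elem},
\begin{equation}\label{eq:point}
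t_n^2+t_n^4/4\le2A_ne_n+o_\mu(1).
\end{equation}
The function $t\mapsto\sqrt{t^2+t^4/4}$ is convex and increasing, and $\int t_nd\mu>\e$. Jensen's inequality and Lemma \ref{lem:cov}(1) give
$$\sqrt{\e^2+\e^4/4}\le\limsup\int\sqrt{2A_ne_n}\,d\mu\le\sqrt{8\kappa\gamma}.$$
Hence $\gamma>\e^2/(8\kappa)$, which implies \eqref{eq:new}. We also record from \eqref{eq:point} that
\begin{equation}\label{eq:L2}
\limsup\int t_n^2\,d\mu\le2R\gamma.
\end{equation}

\paragraph{Proof of \eqref{eq:sharp}}
The gain comes from applying the covering lemma only to the part of $\mu$ on which $G_n$ is close to $1$. Let
$$b_n(u)=\int|G_n(u,y)-1|P_u(dy),\qquad\chi_n=(1-2b_n/\e)_+.$$
We have $h(1+|a-1|)\le h(a)$ for $a\ge0$, and $h(1+s)\ge\min(s,1)^2/3$ for $s\ge0$. By Jensen's inequality, $\min(b_n,1)^2\le3e_n$, and thus
\begin{equation}\label{eq:chi}
(1-\chi_n)^2\le12e_n/\e^2.
\end{equation}
By Lemma \ref{lem:elem}, $I$ is convex and $\e I'(\e)\ge2I(\e)$. The function $\ell(t)=(I(\e)+I'(\e)(t-\e))_+$ therefore satisfies
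$$\ell(t)\le I(t),\qquad \ell(t)\le I'(\e)(t-\e/2)_+.$$
Fix $x$ with $t=t_n(x)>\e/2$, and take $\lambda=\ell(t)/t\le\min(\lambda_\star(t),I'(\e))$. Then $M_n(x,\lambda)\le1$, and \eqref{eq:young} gives $e_n-\lambda v_n\ge-C\Delta$. On the other hand, $v_n\le-t+b_n+2\Delta$ by \eqref{eq:vote}, and $e_n\ge0$. Enlarging $C$, we combine the two bounds into
$$e_n(u)-\lambda v_n(x,u)+C\Delta(x,u)\ge\lambda\,(t-b_n(u))_+\ge\ell(t)\chi_n(u).$$
Applying $A_n$, we get $\ell(t_n)A_n\chi_n\le A_ne_n+o_\mu(1)$. This is trivially true where $t_n\le\e/2$.

Now multiply by $\chi_n/A_n\chi_n$, taken as $0$ where $\chi_n=0$. Lemma \ref{lem:cov}(1) with $\sigma=\chi_n\mu$ shows that
$$\int\chi_n\frac{A_ne_n}{A_n\chi_n}\,d\mu\le R\int e_n\,d\mu,\qquad\int\frac{\chi_n}{A_n\chi_n}\,d\mu\le R.$$
By the second inequality, the error term remains $o_\mu(1)$ after the multiplication. Hence $\int\chi_n\ell(t_n)d\mu\le R\gamma+o(1)$. By \eqref{eq:L2}, \eqref{eq:chi} and the Cauchy--Schwarz inequality,
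$$\int(1-\chi_n)\ell(t_n)\,d\mu\le I'(\e)\int(1-\chi_n)t_n\,d\mu\le\frac{I'(\e)}\e\sqrt{24R}\,\gamma+o(1).$$
Since $\int\ell(t_n)d\mu\ge\ell(\e)=I(\e)$, adding the two estimates gives $I(\e)\le(R+C_\e\sqrt R)\gamma$.

\subsection{Proof of Theorems \ref{theo:reg} and \ref{theo:class}: the bandwidth condition}\label{sec:nec}

Clearly (c) implies (b). It remains to show that (b) fails whenever the bandwidth condition does.

\paragraph{A nested construction}
Let $\xi_1,\xi_2,\dots$ be independent vectors of $\R^d\times\R^p$, each taking finitely many values. Suppose that $\|\xi_k\|\le\delta_k$, and that distinct values of $\xi_k$ have $\R^d$-components at distance at least $g_k>0$. The laws are chosen one after the other, with $\delta_k$ as small as we wish given the first $k-1$ steps. We can thus impose on the tail $\sum_{j>k}\delta_j$ any positive bound decided at step $k$, and we always impose the bound $g_k/3$.

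The $\R^d$-component $X$ of $\sum_k\xi_k$ is then a continuous injective function of the sequence $(\xi_k)$, which ranges over a compact space. By Tietze's theorem, $\sum_k\xi_k=(X,\f(X))$ for a bounded continuous $\f$. If the $\R^p$-components vanish, we take $\f\equiv0$, which is allowed in classification. Two values of $X$ with different histories $(\xi_1,\dots,\xi_{k-1})$ are at distance at least $\min_{j<k}g_j/3$, a number fixed before step $k$.

\paragraph{The case $\alpha\not\to0$}
Suppose that $\alpha\ge a>0$ along a subsequence. Take $\f\equiv0$ and $\|x_1\|=\rho a$. Let $(X,Y)$ equal $(x_1,1)$ with probability $q>0$ and $(0,0)$ otherwise, where $qK(0)<c(1-q)$. By the law of large numbers, $\T_n(x_1)<1/2$, and so $J_n\ge q/2$, with probability tending to $1$ along the subsequence.

\paragraph{The other cases}
Assume now that $\alpha\to0$. It suffices to find $\mu$, $\f$ and $a,b>0$ such that, along a subsequence and for all $x$ in the support of $\mu$,
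\begin{equation}\label{eq:few}
n\,\mu\{u:\|z_n(u)-z_n(x)\|\le\rho\}\ge a,\qquad n\,w_n\mu(x)\le b.
\end{equation}
Indeed, let $Y$ be Bernoulli with parameter $1/4$, independent of $X$. The number of observations with label $1$ in the set above is binomial, with mean at least $a/4$. For large $n$, it exceeds $2b/c$ with probability bounded away from $0$. Given the labels, the total weight of the observations with label $0$ is independent of this number, and is at most $2b$ with probability at least $1/2$. So $\P(\T_n(x)>1/2)$ is bounded away from $0$, uniformly in $x$, and so is $\E J_n$. As $J_n\le1$, (b) fails.

If $n\alpha^d$ has a limit point in $(0,\infty)$, then \eqref{eq:few} holds with $\f\equiv0$ and $X$ uniform on $[0,1]^d$. Otherwise, along a subsequence, either $n\alpha^d\to0$, or we are in regression and $n\alpha^d\beta^p\to0$. Consider the lattice $4\rho\alpha\mathbb Z^d\times\{0\}$ in the first case and $4\rho\alpha\mathbb Z^d\times4\rho\beta\mathbb Z^p$ in the second. Any fixed ball centered at $0$ contains at least $n$ of its points for large $n$ in the subsequence.

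We use the nested construction. Suppose that there are $N_{k-1}$ equally likely histories before step $k$, with $N_0=1$. Choose a large $n_k>\max(n_{k-1},N_{k-1})$ in the subsequence, and measure distances after dividing the two components by $\alpha_{n_k}$ and $\beta_{n_k}$. Take $\lceil n_k/N_{k-1}\rceil$ lattice points of Euclidean norm at most $\delta_k/2$. Move them slightly, in the $\R^d$ direction, so that their $\R^d$-components are distinct and their rescaled distances remain at least $3\rho$. Let $\xi_k$ be uniform on these points. For $n_k$ large, points with different histories are also at rescaled distance at least $3\rho$. We require the rescaled tail to be at most $\rho/2$.

The law of $z_{n_k}(X)$ is then carried by $N_k\in[n_k,2n_k]$ clusters of mass $1/N_k$, with diameters at most $\rho$ and mutual distances at least $2\rho$. A cube of diameter $\rho$ meets at most one of them. Hence \eqref{eq:few} holds with $a=1/2$ and $b=\Sigma_K$.

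\subsection{Proof of Theorem \ref{theo:opt}}

The lower bounds on $\Gamma$ are \eqref{eq:new} and \eqref{eq:sharp}. We prove the upper bounds. In classification, read $K_0$ for $K$ below, and take all $\R^p$-components equal to zero.

\paragraph{A finite configuration}
Let $0<\kappa'<\kappa$. We claim that there are measures $\sigma$ and $\pi$, with disjoint finite supports, such that:
\begin{itemize}
\item $|\sigma|=\kappa'$, $|\pi|=1$, and $K\sigma<K\pi$ at every atom of $\sigma$;
\item the atoms of $\sigma+\pi$ have distinct $\R^d$-components, and $K$ is continuous at all their differences, including $0$.
\end{itemize}
For a window, take $\pi=\delta_0$, and let $\sigma$ be uniform on the points of Lemma \ref{lem:cov}(5), slightly contracted and perturbed.

For continuous $K$, the definition of $\kappa$ provides, after a slight reduction of the mass, a measure $\sigma_0$ with $|\sigma_0|>\kappa'$ and a probability $\pi_0$ such that $K\sigma_0<K\pi_0$ $\sigma_0$-a.e. Replace each of them by the empirical measure of $N$ independent draws, with the same total mass. By the law of large numbers, the expected proportion of the draws from $\sigma_0$ at which the strict inequality persists tends to $1$. Choose an outcome for which these draws carry mass more than $\kappa'$, delete the other draws from $\sigma_0$, and scale the mass down to $\kappa'$. These operations only decrease $K\sigma$. A small perturbation of the atoms proves the claim.

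\paragraph{Altering the labels on $\pi$}
Let $0<q<T<q'<1$, $t=T-q$ and $a=t/(q'-T)$. Let $U_k=(U_k',U_k'')$ be independent with law $(\sigma+a\pi)/(\kappa'+a)$. We use the nested construction with $\xi_k=(\alpha_{n_k}U_k',\beta_{n_k}U_k'')$. By the assumptions on $\alpha$ and $\beta$, the constraint $\|\xi_k\|\le\delta_k$ is met for arbitrarily large $n_k$. Let $Y$ be Bernoulli with parameter $q$, independent of $X$.

Put $H_k=(U_1,\dots,U_{k-1})$. The triple $(H_k,U_k,Y)$ takes finitely many values, and its law does not depend on the choice of the $n_j$. Let $Q^{(k)}$ be the law obtained by changing the parameter of $Y$ to $q'$ when $U_k$ is an atom of $\pi$. Its relative entropy with respect to the original law is $s=a\,\kl(q',q)/(\kappa'+a)$. For each value $\mathsf h$ of $H_k$ and each atom $z$ of $\sigma$,
$$\E_{Q^{(k)}}\big[(Y-T)K(U_k-z)\I_{\{H_k=\mathsf h\}}\big]=\P(H_k=\mathsf h)\,\frac{t\,(K\pi(z)-K\sigma(z))}{\kappa'+a}>0.$$
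So there are $\tau_k>0$ and a neighbourhood $O_k$ of $Q^{(k)}$ on which all these expectations exceed $\tau_k$. By Sanov's theorem on a finite alphabet \citep[Theorem 2.1.10]{DZ}, for $n_k$ large, the empirical law of $n_k$ copies of the triple belongs to $O_k$ with probability at least $e^{-n_k(s+1/k)}$.

View $H_k$ and $U_k$ as functions on the support of $\mu$. Taking $n_k$ large and then the tail small, we can ensure that, on this support,
$$\big|w_{n_k}(x,u)-K(U_k(u)-U_k(x))\I_{\{H_k(u)=H_k(x)\}}\big|\le\tau_k.$$
For different histories, this holds because $K$ vanishes at infinity. For equal histories, it follows from the continuity of $K$ at the differences of atoms.

When the empirical law is in $O_k$, we thus have $\sum_i(Y_i-T)w_{n_k}(x,X_i)>0$, that is $\T_{n_k}(x)>T$, whenever $U_k(x)$ is an atom of $\sigma$. These points $x$ have mass $\kappa'/(\kappa'+a)$. Letting $k\to\infty$ and then $\kappa'\to\kappa$, we conclude that
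\begin{equation}\label{eq:low}
\Gamma(\e)\le a\,\kl(q',q)/\kappa,
\end{equation}
provided that $\e<t\kappa/(\kappa+a)$ in regression, or that $T=1/2$ and $\e<2t\kappa/(\kappa+a)$ in classification.

\paragraph{Choice of the parameters}
Take first $q=(1-r)/2$, $T=1/2$ and $q'=(1+r)/2$. Then $t=r/2$, $a=1$ and $\kl(q',q)=r\log\frac{1+r}{1-r}$. With $r=5\e\le1/2$, both provisos hold since $\kappa\ge1$, and $\kl(q',q)\le(2\log3)r^2\le55\e^2$. This proves statement 1. With $r$ slightly larger than $\e$ and $\kappa$ large, we obtain statement 2 in classification.

In regression, take $t$ slightly larger than $\e$ and $\lambda=\lambda_\star(t)$. Let $q\in(0,1)$ attain the maximum defining $\Psi(\lambda)$, and set $T=q+t$ and $q'=qe^\lambda/(1-q+qe^\lambda)$. Then
$$\kl(q',q)=\lambda(q'-q)-\Psi(\lambda)=\lambda(q'-T).$$
Hence $q'>T$ and $a\,\kl(q',q)=\lambda t=I(t)$. Since $a$ depends only on $t$, \eqref{eq:low} gives statement 2.

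\subsection{Proof of Theorem \ref{theo:dens}}

\paragraph{Upper bounds on the probability}
We may assume $\gamma<\infty$, and we keep the notation of Section \ref{sec:upper}. Take $\theta=e^\gamma$. Then
$$\int e_n^\theta\,d\mu=\int h(G_n)\,dP-\log\theta-1+\theta\le\theta-1+o(1).$$
By Lemma \ref{lem:phi}, there are sets $B_n$ with $\mu(B_n^c)\to0$ and $\sup_{B_n}\varphi_n\le1+o(1)$. Fix $\Lambda$, and let $\overline G_n(u)=\int G_n(u,y)P_u(dy)$. For $u\in B_n$, we use \eqref{eq:young}. For $u\notin B_n$, we use the trivial bound
$$\theta(1-M_n(x,\lambda))\le\theta+\Lambda\overline G_n(u)-\lambda v_n(x,u),\qquad 0\le\lambda\le\Lambda.$$
By uniform integrability and Lemma \ref{lem:cov}(1), $A_n((\theta+\Lambda\overline G_n)\I_{B_n^c})=o_\mu(1)$. Therefore
$$\theta\Big(1-\min_{0\le\lambda\le\Lambda}M_n(\cdot,\lambda)\Big)\le A_n(e_n^\theta\I_{B_n})+o_\mu(1).$$
The first term on the right has integral $\int_{B_n}\varphi_ne_n^\theta d\mu\le\theta-1+o(1)$. So, for every $\Lambda$,
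\begin{equation}\label{eq:master}
e^{-\gamma}\le\liminf_n\int\min_{0\le\lambda\le\Lambda}M_n(x,\lambda)\,\mu(dx).
\end{equation}

In classification, the integrand equals $\min_{0\le\lambda\le\Lambda}(\cosh\lambda-t\sinh\lambda)$ at $t=t_n(x)$. As $\Lambda\to\infty$, this decreases to $\sqrt{1-t^2}$, uniformly on $[0,1]$ by Dini's theorem. Taking $A=\{\C_n\ne\psi^\star\}$, we get $e^{-\gamma}\le S(\e)$. Jensen's inequality gives $S(\e)\le\sqrt{1-\e^2}$.

In regression, the integrand for $\Lambda=4$ is at most $e^{-2t_n^2}$. The function $e^{-2t^2}$ is concave on $[0,1/2]$ and convex on $[1/2,1]$. Its tangent at $\e\le1/4$ takes at $1$ the value $e^{-2\e^2}(1-2\e)^2\ge e^{-1/8}/4>e^{-2}$. This decreasing tangent thus dominates the function on $[0,1]$, and \eqref{eq:master} yields $e^{-\gamma}\le e^{-2\e^2}$.

Assume now the support condition. The function $-\log m(x,\cdot)$ is convex, lower semicontinuous and finite on $(0,1)$, so $m(x,\cdot)$ is continuous on $[0,1]$. Let $m_\Lambda$ be defined like $m$, with $|\lambda|\le\Lambda$. By Dini's theorem and dominated convergence, $\int\sup_g(m_\Lambda-m)(x,g)\mu(dx)\to0$. The integrand in \eqref{eq:master} is $m_\Lambda(x,\T_n(x))$, because values of $\lambda$ with the opposite sign give at least $1$, by Jensen's inequality. Since $g=\T_n$ is admissible in the definition of $S(\e)$, we obtain $e^{-\gamma}\le S(\e)$.

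\paragraph{Lower bound on the probability}
We use the classical change of measure. Let $g:\R^d\to(0,1)$ be Borel. By the support condition, the infimum defining $m(x,g(x))$ is attained at a unique point $\lambda(x)$. Let
$$s_g=\int m(x,g(x))\mu(dx),\qquad Q(dx,dy)=s_g^{-1}e^{\lambda(x)(y-g(x))}P(dx,dy).$$
Under the probability $Q$, the regression function is $g$, and the law of $X$ is equivalent to $\mu$. The variable $\lambda(X)(Y-g(X))$ is conditionally centered under $Q$. Its negative part is $Q$-integrable, since $se^{-s}\le1$ for $s\ge0$. Thus $\KL(Q\|P)=-\log s_g$. Let $E=\{J_n>\e\}$, where $J_n$ is still computed with $\mu$ and $\eta$. The data processing inequality gives
$$Q^{\otimes n}(E)\log\frac1{P^{\otimes n}(E)}\le n\,\KL(Q\|P)+\log2.$$
Hence $\liminf\P(J_n>\e)^{1/n}\ge s_g$ whenever $Q^{\otimes n}(E)\to1$.

In regression, Theorem \ref{theo:reg} applied to $Q$ shows that $\int|\T_n-g|d\mu\to0$ in $Q$-probability. So $Q^{\otimes n}(E)\to1$ if $\int|g-\eta|d\mu>\e$. An admissible $g$ with values in $[0,1]$ is handled by truncating it to $[\delta,1-\delta]$ and using the continuity of $m(x,\cdot)$.

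In classification, let $A$ be admissible, with $A\subset\{\eta\ne1/2\}$ without loss of generality. Take $g=\eta$ outside $A$ and $g=1/2-\delta\,\mathrm{sign}(2\eta-1)$ on $A$. Theorem \ref{theo:class} applied to $Q$ shows that $\mu(A\cap\{\C_n=\psi^\star\})\to0$ in $Q$-probability, so $Q^{\otimes n}(E)\to1$. Since $m(x,\eta(x))=1$ and $m(x,1/2)=2\sqrt{\eta(x)(1-\eta(x))}$, letting $\delta\to0$ completes the proof.

\section{Annex}

We prove Lemma \ref{lem:elem}. In classification, $\lambda_\star(t)=2\sum_{j\ge0}t^{2j+1}/(2j+1)$ has the required properties. If $\C_n(x)=\psi^\star(x)$, then $t=0$ and $M_n=1$. Otherwise, $M_n(x,\lambda)=\cosh\lambda-t\sinh\lambda$, which is at most $1$ when $\tanh(\lambda/2)\le t$, that is, when $\lambda\le\lambda_\star(t)$. Moreover,
$$M_n(x,t)=\sum_{j\ge0}\frac{(1-2j)t^{2j}}{(2j)!}\le1-\frac{t^2}2-\frac{t^4}8.$$

In regression, the maximum defining $\Psi$ is attained at $q=1/\lambda-1/(e^\lambda-1)$, which gives the closed form of Section \ref{sec:def}. In terms of the Langevin function $L(s)=\coth s-1/s$, it reads
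$$\frac{\Psi(2s)}{2s}=\frac12\left(L(s)+\int_0^1L(rs)\,dr\right).$$
We have $L(0)=0$, $L'(0)=1/3$, $L'>0$ and $L(\infty)=1$. Also $L''(s)=2\cosh s/\sinh^3s-2/s^3\le0$, by Lazarevi\'c's inequality $\sinh^3s\ge s^3\cosh s$. The latter follows by comparing power series, since $(3^{2j+1}-3)/4\ge(2j+1)(2j)(2j-1)$ for $j\ge1$. Thus $\Psi(\lambda)/\lambda$ is a concave bijection from $[0,\infty)$ onto $[0,1)$, with positive derivative and slope $1/8$ at $0$. Its inverse $\lambda_\star$ is increasing, convex and $C^1$, with slope $8$ at $0$, and $\Psi(\lambda)\le\lambda^2/8$.

Finally, under $P_x$, the variable $V_n(x,Y)+t$ has the form $Y'-\E Y'$ with $Y'\in[0,1]$. The convexity argument of \citet{Hoe} gives $M_n(x,\lambda)\le e^{\Psi(\lambda)-\lambda t}$. This is at most $1$ for $\lambda\le\lambda_\star(t)$, and
$$M_n(x,4t)\le e^{-2t^2}\le1-(1-e^{-2})t^2\le1-t^2/2-t^4/8.$$

\end{document}
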